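\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\norm}[1]{\|#1\|}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A short proof of the robust Kantorovich theorem\\
for the inexact Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the inexact Newton method with relative residual tolerance
$\theta$ is majorized by the exact Newton method, damped by the factor
$1-\theta$, applied to a single convex function of one variable. This gives a
short, self-contained proof of the robust Kantorovich theorem of Ferreira and
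Svaiter, with slightly better rates. One radius is defined differently in their
statement and in their proof, and we treat both definitions. With the one in the
proof, every assertion holds as written. With the one in the statement, one
estimate needs a sign condition, and an example shows that it is false without
this condition.
\end{abstract}

\section*{Introduction}

When Newton's method is applied to a nonlinear equation
\[
F(x)=0
\]
in Banach spaces, the linear equation for each step is usually solved only until
its residual is a prescribed fraction $\theta$ of the current nonlinear
residual. The local theory of this inexact Newton method goes back to Dembo,
Eisenstat and Steihaug \cite{DES}. Semi-local results, in the spirit of
Kantorovich's theorem \cite{KA}, include \cite{Guo,Moret,ShenLi}.

Ferreira and Svaiter \cite[Theorem~2.1]{FS} proved that, under a general
majorant condition at a point $x_0$, an explicit fixed tolerance guarantees
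convergence from every starting point in an explicit ball around $x_0$. Their
proof extends the technique of \cite{FS2002,FS2009}. It follows two scalars, a
radius $t$ and an accumulated error $\varepsilon$, finds a planar region
invariant under the recursion for $(t,\varepsilon)$, and lifts this region to an
invariant set for the inexact iteration. The starting point is moved in a second
stage, and uniqueness of the zero is quoted from the theory of the exact method.
The same two-variable recursion is used for cone inclusions in \cite{FSilva}.
Variants with center-majorant functions and with restricted domains are given in
\cite{AHM,AG}.

Here we show that the second variable is unnecessary. Let $f$ be the majorant
function, suppose for the moment that the method starts at $x_0$, and let
$\kappa$ be the largest number for which $h(t)=f(t)+\kappa t$ is non-negative.
Then the inexact iterates are majorized by
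\[
t_0=0,\qquad t_{k+1}=t_k-(1-\theta)\frac{h(t_k)}{h'(t_k)}.
\]
A damped Newton step on a decreasing convex function cannot pass its root, so
there is no invariant region to construct. One short computation,
Lemma~\ref{lm:step}, gives both the majorization and the decay of the residuals,
for all starting points at once. Only calculus, elementary convexity and Banach's
Lemma are used. In particular, no form of Kantorovich's theorem is quoted.

Several ingredients are borrowed. Majorizing sequences and the contraction
argument for uniqueness are classical \cite{KA}, and majorizing functions
adapted to the residual error occur in \cite{ShenLi}. From \cite{FS} we take the
shifted majorant $[f(t+\rho)+2\rho]/|f'(\rho)|$, the lower bound
\eqref{eq:lower} and the chord estimate for the linearization error; what we
need of them is proved below. The function $f(t)+\kappa t$ and its Newton step
also appear in \cite[Lemma~4.2]{FS}, as tools for confining the planar
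recursion. What is new, as far as we know, is that this function can serve as
the majorant itself, the inexactness being absorbed by the damping.

Section~\ref{sec:aux} fixes the notation. Section~\ref{sec:main} states the
theorem and introduces $h$, and Section~\ref{sec:basic} compares $h$ with the
nonlinear operator. Section~\ref{sec:step} treats one iteration, and
Section~\ref{sec:conv} completes the proof. Section~\ref{sec:special}, which the
proof does not use, contains the Lipschitz case and a counterexample to one
reading of an estimate of \cite{FS}.

\section{Notation and auxiliary results}\label{sec:aux}

We write $B(x,r)$ and $B[x,r]$ for the open and the closed ball with center $x$
and radius $r$. Two elementary facts will be used.

\emph{Banach's Lemma.} If $A$ is a bounded operator on a Banach space and
$\norm{A-I}\le 1-c$ with $c>0$, then $A$ is non-singular and
$\norm{A^{-1}}\le 1/c$.

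\emph{Monotonicity of slopes.} If $\varphi$ is convex on an interval, then
$[\varphi(v)-\varphi(u)]/(v-u)$, for $u<v$, is non-decreasing in $u$ and in $v$.
Thus $\varphi(t+s)-\varphi(t)$ is non-decreasing in $t$ for $s\ge0$, and at an
interior point $w$ the left derivative $D^-\varphi(w)$ is finite and bounds all
slopes with $u<v\le w$.

\section{The inexact Newton method and its majorant}\label{sec:main}

We shall prove the following form of \cite[Theorem~2.1]{FS}.

\begin{theorem}\label{th:main}
Let $\X,\Y$ be Banach spaces, $C\subseteq\X$, and let $F:C\to\Y$ be continuous,
and continuously differentiable on $\operatorname{int}(C)$. Let $0<R<\infty$,
$B(x_0,R)\subseteq C$, and let $F'(x_0)$ be non-singular. Let
$f:[0,R)\to\mathbb R$ be continuously differentiable, with
$\norm{F'(x_0)^{-1}F(x_0)}\le f(0)$ and
\begin{equation}\label{eq:maj}
\norm{F'(x_0)^{-1}[F'(y)-F'(x)]}\le
f'(\norm{x-x_0}+\norm{y-x})-f'(\norm{x-x_0})
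\end{equation}
whenever $\norm{x-x_0}+\norm{y-x}<R$. Assume that
\begin{itemize}
\item[{\bf h1)}] $f(0)>0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is convex and strictly increasing;
\item[{\bf h3)}] $f$ takes a negative value.
\end{itemize}
Put $\beta:=\sup(-f)$, $t_*:=\min f^{-1}(\{0\})$ and
$\bar\tau:=\sup\{t:f(t)<0\}$. Fix $0\le\rho<\beta/2$, set
\[
\kappa:=\sup_{\rho<t<R}\frac{-(f(t)+2\rho)}{|f'(\rho)|\,(t-\rho)},
\qquad \Theta:=\frac{\kappa}{2-\kappa},
\]
and let $\lambda$ be either of the two numbers
\begin{align*}
\lambda_\rho&:=\sup\{t\in[\rho,R):\ \kappa+f'(t)<0\},\\
\ell&:=\sup\{t\in[0,R-\rho):\ \kappa|f'(\rho)|+f'(t+\rho)<0\}.
\end{align*}
For $\theta\in[0,\Theta]$ and $z_0\in B[x_0,\rho]$, consider the iteration
\begin{equation}\label{eq:method}
z_{k+1}=z_k+S_k,\qquad
\norm{F'(z_0)^{-1}[F(z_k)+F'(z_k)S_k]}\le\theta\norm{F'(z_0)^{-1}F(z_k)}.
\end{equation}
However the steps $S_k$ are chosen, the following hold for $k=0,1,\dots$
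\begin{itemize}
\item[i)] The sequence $\{z_k\}$ is well defined, stays in $B(z_0,\lambda)$ and
satisfies
\begin{equation}\label{eq:res}
\norm{F'(z_0)^{-1}F(z_k)}\le\left(\frac{1+\theta^2}{2}\right)^k[f(0)+2\rho].
\end{equation}
It converges to a point $x_*\in B[x_0,t_*]$, the only zero of $F$ in
$B(x_0,\bar\tau)$.
\item[ii)] The errors $d_k:=\norm{x_*-z_k}$ satisfy
\begin{equation}\label{eq:lin}
d_{k+1}\le\left[\frac12+\frac{\theta}{\Theta}\right]d_k
\le\left[\frac{1+\theta}{2}+\frac{2\theta}{\kappa}\right]d_k .
\end{equation}
Hence the convergence is $Q$-linear if $\theta<\Theta/2$, and in particular if
$\theta<\kappa/(4+\kappa)$.
\item[iii)] Assume also {\bf h4)} $\lambda<R-\rho$. Then
\begin{equation}\label{eq:quad}
d_{k+1}\le\left[\frac12\,\frac{D^-f'(\lambda)}{|f'(\lambda)|}\,d_k
+\frac{\theta}{\Theta}\right]d_k .
\end{equation}
If $f'(\lambda+\rho)<0$, which is automatic when $\lambda=\ell$, then also
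\begin{equation}\label{eq:quadFS}
d_{k+1}\le\left[\frac{1+\theta}{2}\,\frac{D^-f'(\lambda)}{|f'(\lambda)|}\,d_k
+\theta\,\frac{f'(\lambda+\rho)+2|f'(\rho)|}{|f'(\lambda+\rho)|}\right]d_k .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
We refer throughout to the arXiv version of \cite{FS}, where $\kappa$ and
$\Theta$ are called $\kappa_\rho$ and $\Theta_\rho$. Its theorem asserts item~i
and, under {\bf h4}, inequality \eqref{eq:quadFS} and the outer inequality of
\eqref{eq:lin} for $\theta<\kappa/(4+\kappa)$. The radius is defined as
$\lambda_\rho$ in the statement and identified with $\ell$ in the proof. These
numbers agree for $\rho=0$ but not in general, which is why we allow both. The
only condition we have added is $f'(\lambda+\rho)<0$ for \eqref{eq:quadFS}. It
matters only when $\rho>0$ and $\lambda=\lambda_\rho$, and
Example~\ref{ex:false} shows that it cannot then be omitted.
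\end{remark}

The hypotheses of the theorem, except {\bf h4}, are in force until the end of
Section~\ref{sec:conv}. Define
\[
a:=-f'(\rho),\qquad
h(t):=\frac{f(t+\rho)+2\rho}{a}+\kappa t,\quad 0\le t<R-\rho .
\]

\begin{proposition}\label{pr:h}
We have $0<a\le1$, $0<\kappa<1$, $\ell>0$ and $\lim_{t\uparrow\ell}h(t)=0$.
For $0\le t<\ell$,
\begin{equation}\label{eq:h}
0<-h'(t)\le1-\kappa,\qquad 0<h(t)<|h'(t)|\,(\ell-t).
\end{equation}
\end{proposition}

\begin{proof}
Choose $s$ with $f(s)<-2\rho$. By convexity, $f(t)\ge f(0)-t>-t$ for all $t$.
Hence $s>\rho$ and $f(\rho)>-\rho>f(s)$, so that $-1\le f'(\rho)<0$ and
$\kappa>0$. The tangent inequality $f(t)\ge f(\rho)-a(t-\rho)$ gives
$\kappa\le1-[f(\rho)+2\rho]/(aR)<1$.

The definition of $\kappa$ says that $\inf_{t>0}h(t)/t=0$. As $R$ is finite,
$\inf h=0$. The function $h'$ is continuous and strictly increasing, with
$h'(0)=\kappa-1<0$, and $\ell=\sup\{t:h'(t)<0\}$. So $\ell>0$, and $h$ tends to
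its infimum as $t\uparrow\ell$. Therefore $h(t)=\int_t^\ell|h'(u)|\,du$ on
$[0,\ell)$, and \eqref{eq:h} follows.
\end{proof}

Our argument produces the constants $\ell$ and $h(0)$. The next proposition
compares them with those of the theorem.

\begin{proposition}\label{pr:const}
We have $\rho<\ell\le\lambda_\rho$ and $h(0)\le f(0)+2\rho$.
\end{proposition}

\begin{proof}
This is clear if $\rho=0$, so let $\rho>0$ and $b:=h(0)$. Since
$f(\rho)>-\rho$, \eqref{eq:h} gives $\rho<b<\ell$. For $\rho\le t<\ell$,
convexity of $f'$ gives
\[
f'(t)\le f'(t+\rho)-[f'(\rho)-f'(0)]<-a\kappa-(1-a)\le-\kappa ,
\]
so $\ell\le\lambda_\rho$. Next, compare the slopes of $f'$ on $[0,\rho]$ and
$[\rho,\rho+b]$. As $f'(\rho+b)<0$, we get $(1-a)/\rho\le a/b$. Hence
$(1-a)b\le a\rho\le f(0)-f(\rho)$, and adding $ab=f(\rho)+2\rho$ yields
$b\le f(0)+2\rho$.
\end{proof}

\section{Basic estimates}\label{sec:basic}

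Replacing $F$ by $F'(x_0)^{-1}F$ changes neither the hypotheses nor the
conclusions of the theorem. We therefore assume that $\Y=\X$ and $F'(x_0)=I$.
For $\norm{x-x_0}\le t<R$ we then have
\begin{equation}\label{eq:center}
\norm{I-F'(x)}\le1+f'(t),\qquad \norm{x-x_0-F(x)}\le t+f(t).
\end{equation}
The first bound comes from \eqref{eq:maj}. Integrating it along the segment from
$x_0$ to $x$ bounds the second norm by $f(0)+\int_0^t[1+f'(u)]\,du=t+f(t)$.
Taking $t=\norm{x-x_0}$ and using the triangle inequality, we obtain
\begin{equation}\label{eq:lower}
-f(\norm{x-x_0})\le\norm{F(x)},\qquad x\in B(x_0,R).
\end{equation}

\begin{lemma}\label{lm:unique}
$F$ has at most one zero in $B(x_0,\bar\tau)$, and any such zero lies in
$B[x_0,t_*]$.
\end{lemma}

\begin{proof}
By convexity and {\bf h3}, $f<0$ on $(t_*,\bar\tau)$ and $f'(t_*)<0$. So
\eqref{eq:lower} places these zeros in $B[x_0,t_*]$. On this ball,
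$x\mapsto x-F(x)$ has Lipschitz constant $1+f'(t_*)<1$ by \eqref{eq:center}, and
hence at most one fixed point.
\end{proof}

By \eqref{eq:center} and Banach's Lemma, $F'(z_0)$ is non-singular and
$\norm{F'(z_0)^{-1}}\le1/a$. Let $G:=F'(z_0)^{-1}F$. Again by \eqref{eq:center},
the vector
\[
F'(z_0)[z_0-x_0-G(z_0)]=[F'(z_0)-I](z_0-x_0)+[z_0-x_0-F(z_0)]
\]
has norm at most $(1-a)\rho+\rho+f(\rho)=a[h(0)-\rho]$. Thus
\begin{equation}\label{eq:start}
\norm{z_0-x_0-G(z_0)}\le h(0)-\rho,\qquad\text{and so}\qquad
\norm{G(z_0)}\le h(0).
\end{equation}
For $x,y\in B(x_0,R)$, denote the linearization error of $G$ by
\begin{equation}\label{eq:E}
\begin{split}
E(y,x)&:=G(y)-G(x)-G'(x)(y-x)\\
&\phantom{:}=\int_0^1[G'(x+u(y-x))-G'(x)](y-x)\,du .
\end{split}
\end{equation}

\begin{lemma}\label{lm:G}
If $\norm{x-z_0}\le t<\ell$, then $G'(x)$ is non-singular and
\begin{equation}\label{eq:inv}
\norm{G'(x)^{-1}}\le\frac1{\kappa+|h'(t)|},\qquad \norm{G'(x)}\le2-\kappa .
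\end{equation}
If also $y\in B(x_0,R)$ and $\norm{y-x}\le\ell-t$, then
\begin{equation}\label{eq:err}
\norm{E(y,x)}\le\int_0^{\norm{y-x}}[h'(t+u)-h'(t)]\,du
\le\frac{|h'(t)|}{2(\ell-t)}\,\norm{y-x}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\norm v<\ell-t$. Since $\norm{x-x_0}\le\rho+t$, \eqref{eq:maj} and the
convexity of $f'$ give
\[
\norm{G'(x+v)-G'(x)}\le\frac{f'(\rho+t+\norm v)-f'(\rho+t)}{a}
=h'(t+\norm v)-h'(t).
\]
Inserted in \eqref{eq:E}, this proves the first inequality in \eqref{eq:err}.
Applied with $(z_0,0)$ in place of $(x,t)$, it gives
$\norm{G'(x)-I}\le h'(t)-h'(0)=1-\kappa-|h'(t)|$, and hence \eqref{eq:inv}.
Finally, $h'$ is convex and negative on $[0,\ell)$, so
$h'(t+u)-h'(t)\le|h'(t)|\,u/s$ for $0\le u<s<\ell-t$. Let $s\uparrow\ell-t$ and
integrate in $u$ to get the second inequality in \eqref{eq:err}.
\end{proof}

\section{The inexact iteration and the damped Newton step}\label{sec:step}

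The bound on the tolerance enters through the inequality
\begin{equation}\label{eq:key}
\frac{1+\theta}{\kappa+|h'(t)|}\le\frac{1-\theta}{|h'(t)|},\qquad 0\le t<\ell .
\end{equation}
It is equivalent to $\theta(\kappa+2|h'(t)|)\le\kappa$, which holds because
$|h'(t)|\le1-\kappa$ and $\theta(2-\kappa)\le\kappa$. The next lemma is the core
of the proof.

\begin{lemma}\label{lm:step}
Suppose that
\[
\norm{x-z_0}\le t<\ell,\qquad \norm{G(x)}\le h(t),\qquad
\norm{G(x)+G'(x)S}\le\theta\norm{G(x)},
\]
and let $t_+:=t-(1-\theta)h(t)/h'(t)$. Then $t<t_+<\ell$ and
\[
\norm S\le t_+-t,\qquad \norm{G(x+S)}\le h(t_+),\qquad
\norm{G(x+S)}\le\frac{1+\theta^2}{2}\,\norm{G(x)} .
\]
\end{lemma}

\begin{proof}
Write $r:=\norm{G(x)}$. Since $\norm{G'(x)S}\le(1+\theta)r$, we obtain from
\eqref{eq:inv}, \eqref{eq:key} and \eqref{eq:h} that
\begin{equation}\label{eq:S}
\norm S\le\frac{(1-\theta)r}{|h'(t)|}\le t_+-t<(1-\theta)(\ell-t).
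\end{equation}
As $0\le\theta<1$ and $h(t)>0$, we have $t<t_+<\ell$. Now
$\norm{G(x+S)}\le\theta r+\norm{E(x+S,x)}$. The first bound in \eqref{eq:err}
gives
\[
\norm{G(x+S)}\le\theta h(t)+h(t_+)-h(t)-h'(t)(t_+-t)=h(t_+).
\]
The second bound, together with \eqref{eq:S}, gives
\[
\norm{G(x+S)}\le\theta r+\frac12\,|h'(t)|\,\norm S\cdot\frac{\norm S}{\ell-t}
\le\theta r+\frac{(1-\theta)^2}{2}\,r=\frac{1+\theta^2}{2}\,r.\qedhere
\]
\end{proof}

\section{Convergence analysis}\label{sec:conv}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Item i.} Let $t_0=0$ and $t_{k+1}=t_k-(1-\theta)h(t_k)/h'(t_k)$. The
condition on $S_k$ in \eqref{eq:method} reads
$\norm{G(z_k)+G'(z_k)S_k}\le\theta\norm{G(z_k)}$. Starting from
\eqref{eq:start}, Lemma~\ref{lm:step} gives by induction
\[
\norm{z_k-z_0}\le t_k<\ell,\qquad \norm{G(z_k)}\le h(t_k),\qquad
\norm{S_k}\le t_{k+1}-t_k .
\]
At each stage $G'(z_k)$ is non-singular, so an admissible step exists. By
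Proposition~\ref{pr:const}, $z_k\in B(z_0,\lambda)$ and
$\norm{G(z_0)}\le f(0)+2\rho$, so the last inequality of Lemma~\ref{lm:step}
yields \eqref{eq:res}. Since $\sum_{j\ge k}\norm{S_j}\le\ell-t_k$, the sequence
converges to a point $x_*$ with
\begin{equation}\label{eq:dk}
d_k=\norm{x_*-z_k}\le\ell-t_k .
\end{equation}
In particular, $\norm{x_*-x_0}\le\rho+\ell$. By Proposition~\ref{pr:h},
$f(t)\to-2\rho-a\kappa\ell<0$ as $t\uparrow\rho+\ell$. This shows that
$\rho+\ell\le\bar\tau$. It also excludes $\norm{x_*-x_0}=\rho+\ell$, because
$-f(\norm{z_k-x_0})\le\norm{F(z_k)}\to0$ by \eqref{eq:lower} and \eqref{eq:res}.
Hence $x_*\in B(x_0,\bar\tau)$, $F(x_*)=0$ by continuity, and
Lemma~\ref{lm:unique} completes item~i.

\emph{Item ii.} Since $G(x_*)=0$,
\[
z_{k+1}-x_*=G'(z_k)^{-1}E(x_*,z_k)+G'(z_k)^{-1}[G(z_k)+G'(z_k)S_k].
\]
By \eqref{eq:inv} we have $\norm{G'(z_k)^{-1}}\le1/\kappa$ and, integrating $G'$
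from $z_k$ to $x_*$, $\norm{G(z_k)}\le(2-\kappa)d_k$. Therefore
\begin{equation}\label{eq:split}
d_{k+1}\le\norm{G'(z_k)^{-1}E(x_*,z_k)}+\frac\theta\Theta\,d_k .
\end{equation}
By Lemma~\ref{lm:G} and \eqref{eq:dk}, the first term on the right is at most
$d_k^2/[2(\ell-t_k)]\le d_k/2$. As $1/\Theta\le2/\kappa$, this proves
\eqref{eq:lin}.

\emph{Item iii.} We estimate the same term using the ball $B(x_0,\lambda)$. Since
\[
z_1-x_0=[z_0-x_0-G(z_0)]+[G(z_0)+G'(z_0)S_0],
\]
\eqref{eq:start} and the case $t=0$ of \eqref{eq:key} give
$\norm{z_1-x_0}\le(1+\theta)h(0)\le t_1$. Hence $\norm{z_k-x_0}\le t_k<\ell$ for
$k\ge1$, while $\norm{z_0-x_0}\le\rho<\ell$. So all $z_k$ lie in
$B(x_0,\lambda)$, and $x_*$ lies in its closure.

Let $L:=D^-f'(\lambda)$. By \eqref{eq:maj} and the convexity of $f'$, we have
$\norm{F'(y)-F'(x)}\le L\norm{y-x}$ whenever
$\norm{x-x_0}+\norm{y-x}\le\lambda$. Every segment in $B(x_0,\lambda)$ splits
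into finitely many such pieces, so $F'$ is $L$-Lipschitz on this ball. Also
$f'(\lambda)\le-\kappa<0$, because $\lambda\le\lambda_\rho$, so
\eqref{eq:center} gives $\norm{F'(z_k)^{-1}}\le1/|f'(\lambda)|$. Using
\eqref{eq:E} and $G'(z_k)^{-1}G'=F'(z_k)^{-1}F'$, we get
\[
\norm{G'(z_k)^{-1}E(x_*,z_k)}\le\frac{L\,d_k^2}{2|f'(\lambda)|},
\]
and \eqref{eq:split} yields \eqref{eq:quad}.

Finally, {\bf h4} implies $\ell<R-\rho$, so $h'(\ell)=0$, that is,
$f'(\ell+\rho)=-a\kappa<0$. If $f'(\lambda+\rho)<0$, then
$|f'(\lambda+\rho)|\le a\kappa$ because $\lambda\ge\ell$, and
\[
\frac{f'(\lambda+\rho)+2a}{|f'(\lambda+\rho)|}
=\frac{2a}{|f'(\lambda+\rho)|}-1\ge\frac2\kappa-1=\frac1\Theta .
\]
Thus \eqref{eq:quad} implies \eqref{eq:quadFS}.
\end{proof}

\section{Special cases}\label{sec:special}

Under a Lipschitz condition, the majorizing sequence can be written down
explicitly.

\begin{example}
Let $f(t)=Lt^2/2-t+b$ on $[0,1/L)$, where $b,L>0$ and $2bL<1$, and let $\rho=0$.
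Then $\kappa=1-\sqrt{2bL}$, $\ell=\sqrt{2b/L}$ and $h(t)=L(\ell-t)^2/2$. Each
damped Newton step multiplies $\ell-t$ by $(1+\theta)/2$, so \eqref{eq:dk}
becomes
\[
\norm{x_*-z_k}\le\left(\frac{1+\theta}{2}\right)^k\sqrt{\frac{2b}{L}},
\qquad 0\le\theta\le\frac{1-\sqrt{2bL}}{1+\sqrt{2bL}} .
\]
\end{example}

The second example shows that, for $\lambda=\lambda_\rho$, assumption {\bf h4}
alone does not imply \eqref{eq:quadFS}.

\begin{example}\label{ex:false}
Take $\X=\Y=C=\mathbb R^2$ with the maximum norm, $x_0=z_0=0$, $R=1$,
$\rho=1/9$ and
\[
F(u,v)=\Bigl(u-\frac{u^2}{2}-\frac{17}{162},\ v\Bigr),\qquad
f(t)=\frac{t^2}{2}-t+\frac{17}{162}+200\Bigl(t-\frac79\Bigr)_+^2,
\]
where $s_+=\max\{s,0\}$. Here $F'(0)=I$, $F'$ is $1$-Lipschitz,
$f'(t+s)-f'(t)\ge s$ for $s\ge0$, and $\beta\ge-f(7/9)=10/27>2\rho$. So the
hypotheses of Theorem~\ref{th:main} hold, with $x_*=(1/9,0)$ and $a=8/9$. The
identity
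\[
f(t+\rho)+2\rho+\frac29\,t
=\frac12\Bigl(t-\frac23\Bigr)^2+200\Bigl(t-\frac23\Bigr)_+^2
\]
shows that $a\kappa=2/9$. Hence $\kappa=1/4$, $\Theta=1/7$, $\ell=2/3$ and
$\lambda_\rho=3/4$. Assumption {\bf h4} holds, but
$f'(\lambda_\rho+\rho)=1195/36>0$.

Let $\theta=1/7$ and $\delta=10^{-3}$. The steps $S_0=(1/9,\delta)$ and
$S_1=(9\theta\delta/8,-\delta)$ satisfy \eqref{eq:method}: their residuals are
$(1/162,\delta)$ and $(\theta\delta,0)$, while $\norm{F(z_0)}=17/162$ and
$\norm{F(z_1)}=\delta$. They give $d_1=\delta$ and $d_2=9\theta\delta/8$. For
$k=1$ and $\lambda=\lambda_\rho$, inequality \eqref{eq:quadFS} divided by
$\theta\delta$ reads
\[
\frac98\le16\,\delta+1+\frac{64}{1195}.
\]
This is false, since the right-hand side is less than $1.07$.
\end{example}

\end{document}
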